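# Sharp Regret Exponents for Guided Diffusion Trained on Thinned Trajectories

Claude

*Autonomous unpublished manuscript*

## Abstract

Guided-diffusion black-box optimization converges exponentially fast when its sampler matches an improvement-weighted target. The sampler is often trained by relative trajectory balance (RTB), and the cost can be cut by evaluating the RTB residual on only a fraction $\rho$ of the denoising steps. We ask what this shortcut does to the convergence rate.

Even with an unbiased residual, an exact acquisition function and an unrestricted model, the worst-case rate becomes polynomial. Suppose random search has regret $T^{-1/\alpha}$. For finite-state samplers guided by the $\beta$-th power of the improvement, the worst-case regret is of order $T^{-A/\alpha}$ with $A=(1+\rho+\rho\beta)/(1-\rho)$. For Brownian samplers guided by probability of improvement, the same holds up to logarithms with $A=(2-\rho)/(\sqrt{1+(1-\rho)^2}-1)$. Exponential convergence is lost even for a one-dimensional Gaussian generator, where the regret is $\exp(-\Theta(T^\rho))$.

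## 1 Introduction

**Mass lift.** Guided-diffusion black-box optimization (GDBO) repeatedly fine-tunes a pretrained generator $p_0$ toward designs that beat the incumbent [2, 3]. Adachi, Yang, Wang and Liu [1] explain its speed by *mass lift*, the extra probability that the fine-tuned sampler gives to near-optimal designs. Under a power-law mass profile, the expected-improvement target shrinks the optimality gap by a constant factor with constant probability. Their guarantees for trained samplers assume a certificate that the sampler is close to its target.

**A shortcut in training.** RTB [4] supplies such a certificate when its loss is zero. Its residual, however, sums over all denoising steps. The experiments of [1, Appendix I] approximate the objective using 64 of 1000 steps for crystals and 64 of 500 for molecules. This suggests a question: *how much acceleration survives when the trajectory is thinned?*

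**Our contributions.** We answer this with matching upper and lower bounds (Table 1). No sampler certificate is assumed. In fact, for Brownian samplers the path-space divergence that [1] requires to vanish grows without bound as the search proceeds.

The upper bounds use two other facts:

- A thinned finite-state sampler corrects itself. The further it is from its target, the more mass lift it guarantees to every improving design.
- For a thinned Brownian sampler, the likelihood ratio to the target has a universal law.

**Table 1.** Regret after $T$ rounds. PI is probability of improvement.

| Sampler and training | Regret | Source |
|---|---|---|
| Random search | $\Theta(T^{-1/\alpha})$ | [1] |
| Exact target | $O(e^{-cT})$ | [1] |
| Thinned, finite-state, worst case | $\Theta(T^{-A_{\rm F}/\alpha})$ | Theorem 3.2 |
| Thinned, Brownian, PI, worst case | $\widetilde\Theta(T^{-A_{\rm B}/\alpha})$ | Theorem 3.3 |
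| Thinned, Gaussian generator | $\exp(-\Theta(T^\rho))$ | Theorem 3.4 |

## 2 Setup and background

### 2.1 Threshold search

Let $g(x)=f^\star-f(x)\in[0,1]$ be the gap of a design $x\in\mathcal X$, and let $M_0(\gamma)=p_0\{g\le\gamma\}$. When the incumbent has gap $\eta>0$, the improvement set, utility and target are
$$U=\{g<\eta\},\qquad G=(\eta-g)^\beta\,\mathbf 1_U,\qquad q\propto p_0G .$$
Here $\beta\ge0$. The choice $\beta=0$ gives PI, and $\beta=1$ gives the expected-improvement (EI) target of [1].

Each round fine-tunes the pretrained sampler with log-reward $R=\log(G+\varepsilon)$. Except in Section 4.1 we let the floor $\varepsilon$ decrease to zero; the appendices show that the trained samplers converge. The round then draws $N$ designs from the resulting law $\nu$ and keeps the best. The search stops if the gap reaches zero. With $\eta_T$ the gap after $T$ rounds, the simple regret is $r_T=\mathbb E\eta_T$.

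### 2.2 Thinned trajectory balance

Fix the retained fraction $\rho\in(0,1]$ and put $\lambda=1/\rho-1$.

**Finite-state samplers.** The pretrained sampler is a finite Markov chain $x_0,\dots,x_n$ with fixed $x_0$ and kernels $p_i$. The design is a function of $x_n$. This covers discrete diffusions and autoregressive models. The fine-tuned kernels $\pi_i$ have the same supports, and
$$\ell_i=\log\frac{\pi_i(x_i\mid x_{i-1})}{p_i(x_i\mid x_{i-1})}.$$

A mask $S$ retains each step independently with probability $\rho$. For a training law $Q$ and a learned scalar $z$, the loss is
$$\mathbb E_Q\mathbb E_S\Big(z+\frac1\rho\sum_{i\in S}\ell_i-R\Big)^2=\mathbb E_Q\Big[\Big(z+\sum_i\ell_i-R\Big)^2+\lambda\sum_i\ell_i^2\Big].\tag{1}$$

**Brownian samplers.** The design is a function of a Brownian path $(W_s)_{s\le1}$ with law $P$. An example is the decoded endpoint of an SDE with a fixed initial state. Fine-tuning adds an adapted drift $u$ to $W$, giving a law $P^u$ with log-density
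$$Y^u=\int_0^1u\,dW-\frac12\int_0^1|u|^2ds .$$

We retain equally spaced cells of a time grid and rescale by $1/\rho$. As the grid is refined, the loss converges (Lemma C.1) to
$$\mathbb E_Q\Big[(z+Y^u-R)^2+\lambda\int_0^1|u|^2ds\Big].\tag{2}$$

**On-policy training.** RTB does not differentiate through the sampling of trajectories. We therefore call a sampler *stationary* if the gradient of its loss vanishes when $Q$ is held fixed at the sampler's own law. In both models the stationary sampler exists and is unique.

## 3 Regret under thinning

### 3.1 Standing assumptions

- **(A1)** We have $M_0(\gamma)\ge c_M\gamma^\alpha$ for all $\gamma\in[0,1]$. We also have $M_0(\gamma)\le C_M\gamma^\alpha$ whenever $\gamma>0$ is the gap of a design. This is the mass profile of [1, Appendix G], in a form that allows finite domains.
- **(A2)** The utility $G$ is exact, as in the threshold analysis of [1], and each round uses the stationary sampler. Thinning is thus the only source of error.

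An instance consists of a pretrained sampler, an objective and an initial design. Constants $c,C>0$ depend only on $\rho,\beta,\alpha,c_M,C_M,N$ and may change from line to line.

### 3.2 Finite-state samplers

**Theorem 3.1 (Self-correcting mass lift).** For every finite-state sampler and every design $x$ in the support of $p_0$,
$$\frac{\nu(x)}{p_0(x)}\ \ge\ \Big(\frac{q(x)}{p_0(x)}\,e^{\mathrm{KL}(\nu\|q)}\Big)^{\rho}.\tag{3}$$

The proof is in Appendix A. The divergence enters (3) with a favourable sign. A sampler that concentrates on barely improving designs is far from $q$, which forces it to lift the good designs as well. Balancing these effects gives the exact exponent.

**Theorem 3.2 (Finite-state exponent).** Let $\rho<1$ and
$$A_{\rm F}=\frac{1+\rho+\rho\beta}{1-\rho}.$$
Every finite-state instance satisfying (A1) and (A2) has $r_T\le CT^{-A_{\rm F}/\alpha}$. Conversely, for every $T\ge1$ there is such an instance, with $c_M=2^{-A_{\rm F}}$, $C_M=1$ and $O(T)$ denoising steps, for which $r_T\ge cT^{-A_{\rm F}/\alpha}$.

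The proof is in Appendix B. The hard generator reveals independent bits in a fixed order. Its fine-tuned version passes over early chances to improve and takes the last one, which is the worst.

### 3.3 Brownian samplers

**Theorem 3.3 (Brownian exponent).** Let $\rho<1$, $\beta=0$ and
$$A_{\rm B}=\frac{2-\rho}{\sqrt{1+(1-\rho)^2}-1}.$$
Every Brownian instance satisfying (A1) and (A2) has
$$r_T\le C\Big(\frac{\log T}{T}\Big)^{A_{\rm B}/\alpha},\qquad T\ge3 .$$
Conversely, for every $T\ge1$ there is such an instance, with finite $\mathcal X$, $c_M=1$ and $C_M=2$, for which $r_T\ge cT^{-A_{\rm B}/\alpha}$.

The proof is in Appendix D. It also evaluates the RTB certificate of [1] exactly. For every Brownian generator, the trained path law $P^\circ$ under PI satisfies
$$\mathrm{KL}\big(P(\cdot\mid U)\,\big\|\,P^\circ\big)=\Big(\frac{1-\rho}{2-\rho}\Big)^2\log\frac1{p_0(U)}.\tag{4}$$

Losing the exponential rate does not require an adversarial generator. Write $\bar\Phi$ for the standard normal tail.

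**Theorem 3.4 (Gaussian generator).** Let the design be $X=W_1\sim\mathcal N(0,1)$, and let $g(x)=\bar\Phi(x)^{1/\alpha}$, so that $M_0(\gamma)=\gamma^\alpha$. Start from $x=1$. Under (A2), for all $\rho\in(0,1]$, $\beta\ge0$ and $T\ge1$,
$$e^{-CT^\rho}\le r_T\le Ce^{-cT^\rho}.$$

The proof is in Appendix E.

**Interpretation.** The numbers $A_{\rm F}$ and $A_{\rm B}$ multiply the random-search exponent, and both diverge as $\rho\uparrow1$. They behave differently under heavy thinning. As $\rho\downarrow0$ with $\beta$ fixed, $A_{\rm F}\to1$, so a finite-state sampler can lose its whole advantage. In contrast, $A_{\rm B}$ always exceeds $2+2\sqrt2\approx4.83$.

For scale, $\rho=64/500$ with EI gives $A_{\rm F}\approx1.44$, and $\rho=64/1000$ gives $A_{\rm B}\approx5.24$.

## 4 How training choices change the rate

### 4.1 The training law

The minimizer of exact RTB is the same for every training law with full support. Thinning destroys this property.

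**Proposition 4.1 (Training on prior trajectories).** Let $\rho<1$, let $R$ be bounded, and take $Q=P$ in (2). The unique minimizing sampler has terminal law $\nu=Dp_0$, where
$$\log D+\lambda D=R+\text{const}.$$
In particular, $D\le1+\operatorname{osc}(R)/\lambda$.

The proof is in Appendix C. The available lift is now linear in the range of $R$, whereas the Gibbs target allows $e^{\operatorname{osc}(R)}$. With a floor $\varepsilon$, a union bound gives, for $\gamma<\eta_0$,
$$\mathbb P(\eta_T\le\gamma)\le NT\big(1+\lambda^{-1}\log(1+1/\varepsilon)\big)M_0(\gamma).$$

### 4.2 Rescaling and repairs

Omitting the factor $1/\rho$ in the residual is equivalent to replacing $R$ by $R/\rho$. Our results then hold with $\beta/\rho$ in place of $\beta$. For PI, no change of temperature has any effect.

Three modifications recover the exact target:

1. In (1), multiply two residuals computed from independent masks. Given the trajectory, the product has the full squared residual as its mean. This is the double-sampling device of Baird [5].
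2. Compute the full residual and thin only the backward pass, as proposed in [4].
3. For a Brownian sampler, train with $R/(\rho(2-\rho))$ and multiply the learned drift by $2-\rho$ (Lemma C.2).

### 4.3 Related work

**Rates for generative optimization.** The closest work is [1], whose trained-sampler guarantees are conditional upper bounds. Exponential convergence under exact sampling from the improvement set goes back to pure adaptive search [6]. We know of no earlier regret bound, upper or lower, for a sampler trained on a thinned objective.

**Biased training objectives.** Squaring a noisy residual adds its variance to the loss, a familiar problem in Bellman-residual methods [5]. In our setting, the on-policy effect is to underweight the future KL cost. Tang and Munos [7] point out that token-level KL gradients omit that cost. Berner et al. [8] study trajectory objectives under changes of time discretization, with all steps of the discretized chain retained. Guidance at a scale other than one is known to differ from tilting [9]. The link $\log D+\lambda D$ also appears, by design, in $\chi^2$-preference optimization [10].

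**Tools.** Appendix C uses the standard exponential transform of stochastic control. The two-point calculation in Appendix D.3 is the usual one for Bessel flows; see [13].

## 5 Conclusion

Thinning the trajectory-balance residual changes the convergence regime of GDBO, and we have identified the resulting worst-case exponents for finite-state and Brownian samplers.

The results have several limitations:

- They concern population stationary points over unrestricted model classes, with noiseless utilities.
- Masks are independent in the finite-state model. Equally spaced masks are treated only in the Brownian fine-grid limit.
- The sharp Brownian exponent is proved for PI only, with a logarithmic gap. Its hard instance has state-dependent noise.
- The description in [1] does not fully determine the thinned loss used there, so we make no claim about its experimental curves.

# Appendix

## A The stationary finite-state sampler

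**Stationarity.** First let $R$ be finite, and consider only reachable states. Define
$$V_i(y)=\mathbb E_\pi\Big[R-\sum_{j>i}\ell_j\ \Big|\ x_i=y\Big].$$
Perturb $\log\pi_i(\cdot\mid x)$ in a direction $\xi$ with mean zero under $\pi_i(\cdot\mid x)$. Given $x_{i-1}=x$, the earlier steps are independent of $x_i$. The derivative of (1) is therefore
$$2\,\mathbb P(x_{i-1}=x)\;\mathbb E_\pi\big[\xi(x_i)\{\ell_i/\rho-V_i(x_i)\}\mid x_{i-1}=x\big].$$
So stationarity is equivalent to $z=V_0$ together with
$$\pi_i(y\mid x)=\frac{p_i(y\mid x)e^{\rho V_i(y)}}{Z_i(x)},\qquad Z_i(x)=\sum_yp_i(y\mid x)e^{\rho V_i(y)}.\tag{5}$$
Substituting into $V_{i-1}=\mathbb E_\pi[V_i-\ell_i\mid x_{i-1}]$ gives
$$V_{i-1}(x)=(1-\rho)\,\mathbb E_\pi[V_i\mid x_{i-1}=x]+\log Z_i(x),\qquad V_n=R.\tag{6}$$
By backward induction, (5) and (6) have exactly one solution.

**Vanishing floor.** Call a state *live* if it can lead to a design in $U$. At all other states, $V_i=\log\varepsilon\to-\infty$. Since $ve^{\rho v}\to0$ as $v\to-\infty$, backward induction shows that the values and kernels converge at live states. The limits solve (5) and (6) with the sums restricted to live states. In particular, $\nu(U)=1$.

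**Proof of Theorem 3.1.** Let $k_i(x)=\mathrm{KL}(\pi_i(\cdot\mid x)\|p_i(\cdot\mid x))\ge0$. By (5), $k_i=\rho\,\mathbb E_\pi[V_i\mid x_{i-1}]-\log Z_i$. Combining this with (6) gives
$$\log Z_i=\rho V_{i-1}-(1-\rho)k_i\le\rho V_{i-1}.\tag{7}$$
Hence $\ell_i\ge\rho(V_i-V_{i-1})$ along every path ending in $U$. Sum over $i$, exponentiate, and sum over the paths that produce $x$. This yields
$$\nu(x)\ge p_0(x)\,G(x)^\rho e^{-\rho V_0}.\tag{8}$$
The expectation of $\sum_i\ell_i$ is the path-space divergence. By data processing,
$$V_0\le\mathbb E_\nu\log G-\mathrm{KL}(\nu\|p_0)=\log\mathbb E_{p_0}G-\mathrm{KL}(\nu\|q).\tag{9}$$
Together, (8) and (9) give (3). ∎

## B Proof of Theorem 3.2

Write $A=A_{\rm F}>1$.

**Lemma B.1.** Let $\Psi_t\in[0,1]$ be adapted, and suppose $\mathbb E[\Psi_{t+1}\mid\mathcal F_t]\le\Psi_t-\delta\Psi_t^{1+p}$ with $\delta,p>0$. Then $\mathbb E\Psi_T\le(1+p\delta T)^{-1/p}$.

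*Proof.* Put $m_t=\mathbb E\Psi_t$, and assume $m_T>0$. Jensen's inequality gives $m_{t+1}\le m_t(1-\delta m_t^p)$. Since $(1-x)^{-p}\ge1+px$, we get $m_{t+1}^{-p}\ge m_t^{-p}+p\delta$. ∎

### B.1 Upper bound

Fix a round with gap $\eta>0$, and put $M=p_0(U)$. For $x\in U$, define
$$I(x)=\eta-g(x),\qquad\Delta(x)=p_0\{y\in U:g(y)\ge g(x)\}.$$
Accepting $x$ replaces $(\eta,M)$ by $(\eta-I,M-\Delta)$. We use the potential $\Psi=\eta M$, whose expected relative decrease from one draw is
$$\sigma=1-\mathbb E_\nu\big[(1-I/\eta)(1-\Delta/M)\big]>0 .$$
Further draws only help. Note that $\mathbb E_\nu I\le\sigma\eta$ and $\mathbb E_\nu\Delta\le\sigma M$.

*Slow progress forces a small $V_0$.* By the definition of $\Delta$, we have $p_0\{x\in U:\Delta(x)\le y\}\le y$. Therefore $\mathbb E_{p_0}[\mathbf 1_Ue^{-\Delta/s}]\le s$ for every $s>0$. The Gibbs variational inequality with $s=\sigma M$ gives
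$$\mathrm{KL}(\nu\|p_0)\ge-\frac{\mathbb E_\nu\Delta}{s}-\log\mathbb E_{p_0}[\mathbf 1_Ue^{-\Delta/s}]\ge-1-\log(\sigma M).$$
By Jensen's inequality, $\mathbb E_\nu\log G\le\beta\log(\sigma\eta)$. So (9) gives
$$e^{V_0}\le e\,\sigma^{1+\beta}\eta^\beta M .$$

*A small $V_0$ forces progress.* By (8) and (A1),
$$\sigma\ge\tfrac12\nu\{g\le\eta/2\}\ge\tfrac12M_0(\eta/2)(\eta/2)^{\rho\beta}e^{-\rho V_0}\ge c\,\eta^{\alpha(1-\rho)}\sigma^{-\rho(1+\beta)}.$$
Thus $\sigma\ge c\eta^{\alpha/A}$.

Since $M_0(\eta/2)\le M\le M_0(\eta)$, we have $\Psi\asymp\eta^{1+\alpha}$. Lemma B.1 applies with $p=\alpha/(A(1+\alpha))$, and
$$r_T\le C(\mathbb E\Psi_T)^{1/(1+\alpha)}\le CT^{-A/\alpha}.\qquad∎$$

### B.2 Lower bound

*The instance.* Take designs $1,\dots,J$. Put $F_j=j^{-A}$ for $j\le J$, and $F_{J+1}=0$. Let
$$p_0(j)=m_j:=F_j-F_{j+1},\qquad g(j)=j^{-A/\alpha}\ \ (j<J),\qquad g(J)=0 .$$
Then (A1) holds with the stated constants. The initial design is $1$.

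The generator reveals independent bits $b_J,b_{J-1},\dots,b_2$ in this order, with
$$\mathbb P(b_j=1)=\zeta_j:=\frac{m_j}{1-F_{j+1}}.$$
It outputs the index of the first revealed one, or $1$ if there is none. Its output law is $p_0$.

*One round.* Let the incumbent be $v<J$. Let $V^{(j)}$ be the value of the state in which only zeros have appeared and $b_j$ is next. Once the first one appears, at an index $j>v$, the value is $\log G(j)$.

At index $v+1$ the only live move is $b_{v+1}=1$, so
$$e^{V^{(v+1)}}=\zeta_{v+1}G(v+1)\ge m_{v+1}G(v+1).$$
For $j\ge v+2$, (7) gives $e^{\rho V^{(j)}}\ge(1-\zeta_j)e^{\rho V^{(j-1)}}$. Hence, by (5),
$$\nu(j)\le\frac{\zeta_jG(j)^\rho}{(1-\zeta_j)e^{\rho V^{(j-1)}}}\le\frac{\zeta_j}{\prod_{i=v+2}^j(1-\zeta_i)}\Big(\frac{G(j)}{m_{v+1}G(v+1)}\Big)^\rho .$$

The first factor equals $m_j/(1-F_{v+2})\le2m_j$. Moreover $m_{v+1}\ge cv^{-A-1}$. Since $g(v)-g(v+1)\ge cg(v)/v$, we also have $G(j)/G(v+1)\le Cv^\beta$. Using $\rho(A+1+\beta)=A-1$, we obtain
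$$\nu(j)\le Cm_jv^{A-1}\qquad(j\ge v+2).$$
The expected advance of one draw is therefore at most
$$1+Cv^{A-1}\sum_{j>v}(j-v)m_j=1+Cv^{A-1}\sum_{j>v}F_j\le C_1,$$
uniformly in $v$ and $J$.

*The whole run.* The incumbent satisfies $\mathbb Ev_T\le1+C_1NT$. Choose $J=\lfloor2+2C_1NT\rfloor+1$. By Markov's inequality, $v_T<J$ with probability at least $1/2$. Thus $r_T\ge\frac12J^{-A/\alpha}$. ∎

## C The stationary Brownian sampler

A drift $u$ is *admissible* if $\int u\,dW$ is a BMO martingale. We use the following standard facts [11, 12]. For admissible $u$, the measure $P^u$ is a probability law equivalent to $P$, and $W^u=W-\int u\,ds$ is a $P^u$-Brownian motion with the martingale representation property. Admissibility is preserved under these changes of measure. In particular, $\int|u|^2ds$ has all moments under $P^v$ whenever $u$ and $v$ are admissible.

Set
$$w=\frac1{2-\rho}\in\big(\tfrac12,1\big],\qquad\kappa=\rho(2-\rho).$$

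**Lemma C.1 (Fine-grid loss).** Let $S_n\subset[0,1]$ be deterministic sets with $\mathbf 1_{S_n}\to\rho$ in the weak-$*$ topology of $L^\infty$, as holds for equally spaced cells. For admissible $u,v$ and bounded $R$, put
$$\delta_n=z+\frac1\rho\int_{S_n}\big(u\,dW-\tfrac12|u|^2ds\big)-R .$$
Then $\mathbb E_{P^v}\delta_n^2$ converges to (2) with $Q=P^v$.

*Proof.* Let $\omega_n=\mathbf 1_{S_n}/\rho-1$. Then $\omega_n\to0$ and $\omega_n^2\to\lambda$ in the weak-$*$ sense. With $\delta=z+Y^u-R$,
$$\delta_n-\delta=\int\omega_nu\,dW^v+\int\omega_n\big(u\cdot v-\tfrac12|u|^2\big)ds .$$
The last integral tends to zero almost surely, and in $L^2$ by domination. The second moment of the stochastic integral tends to $\lambda\mathbb E\int|u|^2$. Finally, write $\delta=\mathbb E\delta+\int\psi\,dW^v$. The cross term is $2\,\mathbb E\int\omega_nu\cdot\psi\,ds$, which tends to zero. ∎

**Lemma C.2 (Stationary drift).** Let $R$ be bounded and $h_s=\mathbb E_P[e^{\kappa R}\mid\mathcal F_s]$. The unique admissible stationary drift is given by $u\,dW=w\,dh/h$.

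*Proof.* Write $R-\frac12\int|u|^2=V_0+\int\psi\,dW^u$. The residual is then $z-V_0+\int(u-\psi)\,dW^u$. Its derivative in a bounded direction $\xi$ is $\int\xi\,dW^u$. So the derivative of (2) is
$$2\,\mathbb E_{P^u}\int(u/\rho-\psi)\cdot\xi\,ds .$$
Stationarity means $z=V_0$ and $\psi=u/\rho$, that is,
$$R=V_0+\frac1\rho\int u\,dW-\Big(\frac1\rho-\frac12\Big)\int|u|^2ds .$$
Multiplying by $\kappa$ turns this into $\kappa(R-V_0)=Y^{u/w}$. Equivalently, $h/h_0$ is the density process of $P^{u/w}$. This determines $u$, and $u$ is admissible because $h$ is bounded above and away from zero. ∎

**Lemma C.3 (Vanishing floor).** Now let $h_s=\mathbb E_P[G^\kappa\mid\mathcal F_s]$. On $\{G>0\}$, let $\mathcal T=\langle\log h\rangle_1$. As $\varepsilon\downarrow0$, the stationary path laws converge in total variation to the law $P^\circ$ with density
$$\frac{dP^\circ}{dP}=\mathbf 1_{\{G>0\}}\Big(\frac{h_1}{h_0}\Big)^we^{w(1-w)\mathcal T/2}.\tag{10}$$
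Under $P^\circ$, the drift of $W$ is given by $u\,dW=w\,dh/h$.

*Proof.* Call the right side of (10) $D$. Up to null sets, $\{G>0\}=\{\min_sh_s>0\}$.

For $k>1/h_0$, let $P^{(k)}$ use the stated drift until $h$ first reaches $1/k$, and no drift afterwards. By Itô's formula, the stopped process $h^{1-2w}$ is a bounded $P^{(k)}$-martingale. Hence
$$\mathbb E_P[D;\ \min h>1/k]=P^{(k)}(\min h>1/k)\ge1-(kh_0)^{1-2w}\longrightarrow1 .$$
So $\mathbb E_PD=1$, and the drift follows from Girsanov's theorem by localization.

By Lemma C.2, the floored density $D_\varepsilon$ has the form (10), without the indicator, for $h^\varepsilon_s=\mathbb E_P[(G+\varepsilon)^\kappa\mid\mathcal F_s]$. We have $h^\varepsilon\to h$ uniformly and as $L^2$ martingales. Thus $D_\varepsilon\to D$ in probability on $\{G>0\}$. Dominated convergence gives $\mathbb E_P(D-D_\varepsilon)_+\to0$, which is convergence in total variation. ∎

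**Proof of Proposition 4.1.** Since $\mathbb E_PY^u=-\frac12\mathbb E_P\int|u|^2$, the loss is
$$\mathcal L(Y,z)=\mathbb E_P(z+Y-R)^2-2\lambda\mathbb E_PY,\qquad\text{where }\mathbb E_Pe^Y=1 .$$
By monotonicity, there is a unique $z^\ast$ for which the solution of
$$z^\ast+Y^\ast-R=\lambda(1-e^{Y^\ast})$$
satisfies $\mathbb E_Pe^{Y^\ast}=1$. This $Y^\ast$ is a bounded function of the design, so it comes from an admissible drift. Expanding the square gives
$$\mathcal L(Y,z)-\mathcal L(Y^\ast,z^\ast)=\mathbb E_P(z-z^\ast+Y-Y^\ast)^2+2\lambda\,\mathbb E_P\big[e^{Y^\ast}(Y^\ast-Y)\big].$$
The last expectation is a KL divergence, so $D=e^{Y^\ast}$ is the unique minimizer.

Some design $x'$ has $D(x')\le1$. If $D(x)\ge D(x')$, then $\lambda(D(x)-D(x'))\le R(x)-R(x')$. This proves the bound on $D$. ∎

## D Proof of Theorem 3.3

Put $\mu=w-\frac12$ and $\Gamma=\sqrt{w^2+(1-w)^2}<1$. Then
$$\mu^2+\tfrac14=\tfrac12\Gamma^2,\qquad\Gamma-w=1/A_{\rm B}.$$

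### D.1 A universal likelihood ratio

Here $G=\mathbf 1_U$, so $h_s=P(U\mid\mathcal F_s)$. Let $M=p_0(U)$, $L=\log(1/M)$ and $P^\star=P(\cdot\mid U)$. By (10),
$$\frac{dP^\circ}{dP^\star}=\Lambda(\mathcal T),\qquad\Lambda(a)=e^{-(1-w)L+w(1-w)a/2}.\tag{11}$$
For $L>0$, the first passage time to level $L$ of a Brownian motion with drift $m>0$ has density and Laplace transform [12]
$$\phi_m(a)=\frac{L}{\sqrt{2\pi a^3}}\,e^{-(L-ma)^2/(2a)},\qquad\int_0^\infty e^{-sa}\phi_m(a)\,da=e^{-L(\sqrt{m^2+2s}-m)}.\tag{12}$$

**Lemma D.1.** If $L>0$, then $\mathcal T$ has density $\phi_{1/2}$ under $P^\star$ and density $\phi_\mu$ under $P^\circ$.

*Proof.* By Girsanov's theorem, $\log h-\frac12\langle\log h\rangle$ is a continuous local martingale under $P^\star$. By the Dambis–Dubins–Schwarz theorem, $\log h$ is a Brownian motion with drift $\frac12$, started at $-L$ and run on the clock $\langle\log h\rangle$.

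It ends at zero. It is also constant after first reaching zero, because $h$ is a $P$-martingale bounded by one. So $\mathcal T$ is the first passage time. The second claim follows from $\Lambda=\phi_\mu/\phi_{1/2}$. ∎

Since $\mathbb E_{P^\star}\mathcal T=2L$, averaging $-\log\Lambda(\mathcal T)$ gives $(1-w)^2L$. This proves (4).

### D.2 Upper bound

Let $\sigma$ be the expected relative decrease of $M$ from one draw. Let $(X,\mathcal T)$ and $(X',\mathcal T')$ be independent under $P^\star$. Symmetrizing, and using that $\Lambda$ is increasing, gives for every $a$
$$\sigma=\mathbb E\big[\Lambda(\mathcal T)\mathbf 1\{g(X')\ge g(X)\}\big]\ge\tfrac12\mathbb E\min\{\Lambda(\mathcal T),\Lambda(\mathcal T')\}\ge\tfrac12\Lambda(a)\,P^\star(\mathcal T\ge a)^2 .$$

If $L\le1$, take $a=0$ to get $\sigma\ge1/(2e)$.

If $L>1$, take $a=2L/\Gamma$. The derivative of $\log\phi_{1/2}$ is uniformly bounded on $[a,a+1]$, so $P^\star(\mathcal T\ge a)\ge c\phi_{1/2}(a)$. Therefore
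$$\sigma\ge c\,\phi_\mu(a)\phi_{1/2}(a)\ge\frac cL\exp\Big(-\frac{L^2}a+wL-\frac{\Gamma^2a}4\Big)=\frac cL\,M^{1/A_{\rm B}}.$$

Let $\iota=1/\log T$. Since $1/L\ge\iota M^\iota$, both cases give $\sigma\ge c\,\iota\,M^{1/A_{\rm B}+\iota}$.

Let $k=\max\{1,1/\alpha\}$. The relative decrease of $M^k$ is at least that of $M$. Writing $M_T$ for the mass of the improvement set after round $T$, Lemma B.1 gives
$$\mathbb EM_T^k\le(c\iota T)^{-k/(1/A_{\rm B}+\iota)}\le C(\log T/T)^{kA_{\rm B}}.$$
By (A1), $\eta_T\le CM_T^{1/\alpha}$. Since $k\alpha\ge1$, Jensen's inequality completes the proof. ∎

### D.3 Lower bound

We need one generator on which a large $\mathcal T$ forces a small improvement, for every threshold at once.

*The instance.* The process $B_t=\int_0^{t/(1+t)}(1-s)^{-1}dW_s$ is a Brownian motion on $[0,\infty)$. Put $\chi=(1-\Gamma)/2\in(0,\frac12)$. For $j=1,\dots,J$, solve
$$dh^j_t=(h^j_t)^{1-\chi}\,dB_t,\qquad h_0^j=j/J,$$
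with absorption at $0$ and $1$, using the same $B$ for all $j$.

The coefficient is locally Lipschitz and positive on $(0,1)$. So the solutions stay ordered, and each is a bounded martingale with limit in $\{0,1\}$. Define
$$X=\min\{j:h^j_\infty=1\},\qquad g(j)=\big((j-1)/J\big)^{1/\alpha}.$$
Then $h^j$ is the conditional probability of $\{X\le j\}$. Hence $X$ is uniform, and (A1) holds with $c_M=1$ and $C_M=2$.

*One round.* Let the incumbent be $v+1$ with $v\ge1$. Then $U=\{X\le v\}$, $M=v/J$ and $h=h^v$. Consider the event $\{X=j\}$ with $j<v$, and put $y=(h^v)^\chi$ and $y'=(h^j)^\chi$. On this event $y'$ never vanishes. Until $h^v$ reaches one, Itô's formula gives
$$dy=\chi\,dB-\frac{\chi(1-\chi)}{2y}\,dt,$$
and the same equation for $y'$. The noise cancels in the difference, so
$$d\log(y-y')=\frac{\chi(1-\chi)}2\,\frac{dt}{yy'}\ge\frac{\chi(1-\chi)}2\,\frac{dt}{y^2}=\frac{\chi(1-\chi)}2\,d\langle\log h^v\rangle .$$
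Because $y-y'\le1$ throughout, we obtain
$$M^\chi-(X/J)^\chi\le e^{-\chi(1-\chi)\mathcal T/2}.$$
This is trivial when $X=v$, so it holds $P^\circ$-almost surely.

Now use $1-x^\chi\ge\chi(1-x)$ on $[0,1]$, Lemma D.1 and (12). Since $\mu^2+\chi(1-\chi)=\Gamma^2/4$,
$$\mathbb E_\nu\Big[1-\frac Xv\Big]\le\frac{M^{-\chi}}\chi\,\mathbb E_{P^\circ}e^{-\chi(1-\chi)\mathcal T/2}=\frac{M^{\Gamma/2-\mu-\chi}}\chi=\frac{M^{1/A_{\rm B}}}\chi .$$
Accepting $X$ leaves improvement mass $(X-1)/J$. So one round of $N$ draws decreases $M$ by at most $NM^{1+1/A_{\rm B}}/\chi+1/J$ in expectation.

*The whole run.* Let $\bar m=(\chi/(4NT))^{A_{\rm B}}$ and $J\ge8T/\bar m$. Choose the initial design so that its improvement mass $m$ lies in $[\bar m/2,\bar m]$. Each round then decreases $M$ by at most $m/(2T)$ in expectation, so $\mathbb EM_T\ge m/2$.

Since $M_T\le m$, it follows that $\mathbb P(M_T\ge m/4)\ge1/3$. Finally $\eta_T=M_T^{1/\alpha}$, which gives $r_T\ge cT^{-A_{\rm B}/\alpha}$. ∎

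## E Proof of Theorem 3.4

Let the incumbent be $b\ge1$, and put $\theta=2w-1$, so that $1/\theta=2/\rho-1$. We show that the overshoot $O=X-b$ is of order $b^{-1/\theta}$.

**Step 1: the utility.** Let $m$ be the standard normal hazard rate, which satisfies $x\le m(x)\le x+1$ for $x\ge0$. For $x>b$, the function $H=G^\kappa$ is proportional to $(1-e^{-\psi})^{\kappa\beta}$, where $\psi(x)=\alpha^{-1}\int_b^xm$. We have
$$\alpha\psi(x)\ge\tfrac12(x-b)(x+b)\ge\tfrac12(x-b)m(x).$$
Thus $(x-b)\psi'\le2\psi$, and so $0\le(x-b)H'/H\le2\beta$.

**Step 2: the drift.** Let $h(s,x)=\mathbb E_P[H(W_1)\mid W_s=x]$ and $z=(x-b)/\sqrt{1-s}$. Let $Y$ have density proportional to $H(b+y\sqrt{1-s})\,e^{-(y-z)^2/2}$ on $(0,\infty)$. Then
$$\partial_x\log h=\frac{\mathbb EY-z}{\sqrt{1-s}}.$$
Integration by parts and Step 1 give $\mathbb EY\ge z_+$ and $\mathbb E[Y(Y-z)]\le1+2\beta$. Hence
$$(\mathbb EY-z_+)^2\le\mathbb EY\,(\mathbb EY-z)\le K^2:=1+2\beta .$$
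By Lemma C.3, there are a $P^\circ$-Brownian motion $B$ and a process $e_s\in[0,K]$ such that
$$dW_s=\Big(w\,\frac{(b-W_s)_+}{1-s}+\frac{e_s}{\sqrt{1-s}}\Big)ds+dB_s .\tag{13}$$

**Step 3: the time left at the threshold.** Let $\tau$ be the first time that $W$ reaches $b$. We have $\tau<1$, because $W_1>b$ almost surely. Put $\Sigma=1-\tau$ and $Z_s=\int_0^s(1-r)^{-w}dB_r$. For $s\le\tau$, (13) gives
$$\frac{b-W_s}{(1-s)^w}=b-\int_0^se_r(1-r)^{-w-1/2}dr-Z_s .\tag{14}$$
At time $s=1-a$, the integral lies in $[0,2Ka^{-\theta/2}/\theta]$, and $Z_s$ has variance $(a^{-\theta}-1)/\theta$.

For $y\ge4K/\theta$, take $a=(y/b)^{2/\theta}$. We may assume $a\le1$. By (14), the event $\{\Sigma\ge a\}$ forces $\sup_{s\le1-a}Z_s\ge b/2$. Hence
$$P^\circ\big(b\,\Sigma^{\theta/2}\ge y\big)\le e^{-\theta y^2/8}.\tag{15}$$

In the other direction, take $a=(1+b^2)^{-1/\theta}$. Then $Z_{1-a}$ has variance at least $b^2$, and by (14) the event $\{Z_{1-a}\ge b\}$ forces $\Sigma\ge a$. So
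$$P^\circ\big(\sqrt\Sigma\ge cb^{-1/\theta}\big)\ge\bar\Phi(1).\tag{16}$$

**Step 4: the overshoot.** The drift in (13) is nonnegative, and it is at most $K/\sqrt{1-s}$ above $b$. Integrating from $\tau$ for the lower bound, and from the last visit to $b$ for the upper bound, gives
$$B_1-B_\tau\le O\le2K\sqrt\Sigma+2\sup_{\tau\le s\le1}|B_s-B_\tau| .$$
The strong Markov property, (15) and (16) now yield, for every $k\ge1$,
$$\mathbb EO^k\le C_kb^{-k/\theta},\qquad P^\circ\big(O\ge cb^{-1/\theta}\big)\ge\bar\Phi(1)^2 .$$

**Step 5: the whole run.** Since $2/\rho=1+1/\theta$,
$$b^{1/\theta}O\le(b+O)^{2/\rho}-b^{2/\rho}\le C\big(b^{1/\theta}O+O^{2/\rho}\big).$$
Let $b_t$ be the incumbent after round $t$. Each increment of $b_t^{2/\rho}$ is nonnegative and has conditional mean at most $C$. It also exceeds $c$ with conditional probability at least $\bar\Phi(1)^2$. Markov's inequality and a Chernoff bound give
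$$\mathbb P\big(b_T^2\le CT^\rho\big)\ge\tfrac12,\qquad\mathbb P\big(b_T^2\le cT^\rho\big)\le e^{-cT}.$$
For $b\ge1$ we have $e^{-Cb^2}\le g(b)\le e^{-cb^2}$. Both bounds on $r_T$ follow. ∎
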